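# A Sharp Uniform Wilks Theorem for Adjusted Empirical Likelihood in Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted empirical likelihood ratio built on Whittle's estimating equations is known to be asymptotically chi-square at a fixed parameter value. We determine exactly how far this limit extends towards the boundary of the ARMA$(p,q)$ parameter space. With $T$ observations, it is uniform over models whose roots are at distance at least $\delta_T$ from the unit circle if and only if $T\delta_T^{\kappa}\to\infty$. Here $\kappa=4(p+q)-3$ for $p\ge1$ and $\kappa=4q-1$ for $p=0$. The innovations need only a finite variance. Sufficiency follows from a Wilks theorem for arrays of linear processes, which also covers long memory. We then give a corrected statistic whose chi-square limit is uniform over all ARMA coefficients, including unit and common roots, and which has the local power of the Gaussian likelihood ratio test.

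## 1 Introduction

Owen (1988) showed that a likelihood ratio can be formed without a parametric model and still obey Wilks' theorem. For time series, Kitamura (1997) applied this empirical likelihood (EL) to blocks of observations, and Monti (1997) applied it to the periodogram ordinates in Whittle's (1953) equations. Nordman and Lahiri (2006) gave the general frequency domain theory, for short or long memory and innovations with eight moments. Yau (2012) treated ARFIMA models. Chan and Liu (2010) and Chan, Chen and Yau (2014) studied Bartlett corrections, and Akashi, Liu and Taniguchi (2015) found a nonstandard limit under stable innovations. Piyadi Gamage, Ning and Gupta (2016a) added to Monti's statistic the pseudo-observation of Chen, Variyath and Abraham (2008). Their main result is the chi-square limit of this adjusted empirical likelihood (AEL) statistic for linear processes with four moments. They later extended it to ARFIMA models (2016b).

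However, these results hold the process fixed, whereas the level of a confidence region is its smallest coverage over the parameter set. The difference is large in practice. For an MA(1) coefficient of 0.9, Piyadi Gamage et al. (2016a) report coverages between 0.11 and 0.72 at nominal level 0.90. Dahlhaus (1988) introduced asymptotics in which spectral peaks sharpen with the sample size, and showed that the Whittle estimator then loses its optimality unless the data are tapered. For time domain estimation in the AR(1) model, standard limits persist as long as $T(1-|\phi_1|)\to\infty$ (Giraitis and Phillips, 2006; Phillips and Magdalinos, 2007). Chan, Li and Peng (2012) gave time domain EL intervals for that model which also cover the unit root. To our knowledge, the range in which the frequency domain EL or AEL statistic is valid has not been determined.

In this paper, we find that range for every ARMA order, and we show how to remove the restriction. Sections 2 and 3 define the statistics. Section 4 gives a Wilks theorem for linear processes that may change with $T$, under second moments only. Section 5 contains the main result, the necessary and sufficient condition for ARMA models. Section 6 introduces the corrected statistic, and Section 7 is a discussion. The proofs are in the appendices.

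## 2 Adjusted Empirical Likelihood for Estimating Equations

Given $\psi_1,\dots,\psi_n\in\mathbb R^k$ and a constant $a_n\ge0$, put $\psi_{n+1}=-a_n n^{-1}\sum_{j\le n}\psi_j$. The AEL ratio is the supremum of $\prod_{j\le n+1}(n+1)p_j$ over probability vectors with $\sum p_j\psi_j=0$. By convex duality (Owen, 2001), minus twice its logarithm is
$$
\mathcal W(\psi)=2\sup_{\xi}\sum_{j=1}^{n+1}\ln(1+\xi'\psi_j), \tag{2.1}
$$
where $\xi$ ranges over the vectors that make all the arguments positive. This quantity is unchanged by a nonsingular linear transformation of the $\psi_j$.

Throughout, $a_n$ is any sequence with $0\le a_n=o(n)$. This includes the usual choice $\max\{1,\ln(n)/2\}$, and also $a_n=0$, which gives ordinary EL. The following standard expansion requires no independence.

**Lemma 1.** *Suppose that $S=\sum_{j\le n}\psi_j=O_p(1)$, that $\max_{j\le n}|\psi_j|=o_p(1)$, and that $\sum_{j\le n}\psi_j\psi_j'=v\mathbf I+o_p(1)$ for a constant $v>0$. Then $\mathcal W(\psi)=|S|^2/v+o_p(1)$.*

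## 3 Whittle's Equations and the Leakage of the Periodogram

Let the $\varepsilon_t$ be independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. Their law is fixed throughout. We observe $Z_1,\dots,Z_T$ from
$$
Z_t=\mu+\sum_{s\ge0}\gamma_s\varepsilon_{t-s},\qquad \gamma_0=1,\quad \sum_s\gamma_s^2<\infty. \tag{3.1}
$$
The transfer function $\Gamma(z)=\sum_s\gamma_sz^s$ depends on a parameter $\beta\in\mathbb R^k$, which does not include $\sigma^2$.

Put $n=\lfloor (T-1)/2\rfloor$, $\omega_j=2\pi j/T$ and $z_j=e^{-\mathrm i\omega_j}$ for $1\le j\le n$. We assume that the series $\Gamma(z_j)$ converges and is not zero. For $x\in\mathbb R^T$ let $J_j(x)=T^{-1/2}\sum_{t=1}^Tx_tz_j^t$. The standardized periodogram and the spectral score are
$$
Y_j=\frac{|J_j(Z)|^2}{|\Gamma(z_j)|^2},\qquad h_j=\frac{\partial}{\partial\beta}\ln|\Gamma(z_j)|^2 .
$$
With $\bar h=n^{-1}\sum_jh_j$, the AEL statistics for $\beta$ and for $(\beta,\sigma^2)$ are
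$$
W^*(\beta)=2\,\mathcal W\big(\{Y_j(h_j-\bar h)\}\big),\qquad
W^*(\beta,\sigma^2)=\mathcal W\big(\{(Y_j/\sigma^2-1)(h_j',\sigma^{-2})'\}\big). \tag{3.2}
$$
These correspond to (5.1) and (4.1) of Piyadi Gamage et al. (2016a). The extra factor 2 in $W^*(\beta)$ is needed when each distinct ordinate is used once, because the $Y_j$ are not centred (Nordman and Lahiri, 2006, Section 6).

Assume that $H=\sum_j(h_j-\bar h)(h_j-\bar h)'$ is nonsingular, and let $u_j=H^{-1/2}(h_j-\bar h)$. Then
$$
\sum_ju_j=0,\qquad \sum_ju_ju_j'=\mathbf I. \tag{3.3}
$$
We write $u^*=\max_j|u_j|$. To measure how far $Y_j$ is from the periodogram of the innovations, define
$$
\tau_m(z)=\frac1{\Gamma(z)}\sum_{l>m}\gamma_lz^{l-m},\qquad
D_{1j}=\sum_{m=0}^{T-1}|\tau_m(z_j)|,\qquad D_{2j}=\sum_{m=0}^\infty|\tau_m(z_j)|^2 .
$$
We call $\lambda_j=(D_{1j}+D_{2j})/T$ the leakage at $\omega_j$.

## 4 Adjusted Empirical Likelihood for Linear Processes

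In the next theorem the true parameter, and indeed the whole model, may change with $T$. Only $k$ and the innovation law are fixed.

**Theorem 1.** *Suppose that*
$$
u^*\to0,\qquad \sum_{j=1}^n|u_j|\lambda_j\to0. \tag{4.1}
$$
*(a) At the true parameter, $W^*(\beta)\to\chi^2_k$ in distribution.*

*(b) If also $\mu_4=E\varepsilon_1^4/\sigma^4<\infty$ and $n^{-1/2}\sum_j\lambda_j\to0$, then $W^*(\beta,\sigma^2)\to\chi^2_k+\frac12(\mu_4-1)\chi^2_1$ in distribution, with independent summands.*

The limit in (b) is $\chi^2_{k+1}$ only when $\mu_4=3$. Nordman and Lahiri (2006) noted this restriction for Monti's statistic. From Section 5 on we treat $\sigma^2$ as a nuisance parameter. For the usual fixed models, the conditions on the leakage hold automatically.

**Corollary 1.** *Let the process (3.1) be fixed and let $u^*\to0$. Both conditions on $\lambda_j$ in Theorem 1 hold in each of the following cases:*

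1. *$\sum_s s^{1/2}|\gamma_s|<\infty$ and $\Gamma$ has no zero on the unit circle.*
2. *For some $|d|<1/2$, $\gamma_s=O(s^{d-1})$, $\gamma_{s+1}-\gamma_s=O(s^{d-2})$, and $|\Gamma(e^{-\mathrm i\omega})|\ge c\,\omega^{-d}$ on $(0,\pi]$ with $c>0$.*

Stationary invertible ARFIMA models with nonsingular information fall under case 2. For them $|h_j|=O(\ln T)$ and $H/n$ has a positive definite limit, so $u^*\to0$. Thus the chi-square limit of $W^*(\beta)$ holds under short memory, long memory and antipersistence with two moments. The proofs are in Appendix A.

## 5 Uniform Confidence Regions for ARMA Parameters

Let $Z_t$ be the stationary solution of $\phi(B)(Z_t-\mu)=\theta(B)\varepsilon_t$. Here $B$ is the backward shift,
$$
\phi(z)=1-\phi_1z-\dots-\phi_pz^p,\qquad \theta(z)=1-\theta_1z-\dots-\theta_qz^q,
$$
$\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)'$ and $k=p+q\ge1$. Factor $\phi(z)\theta(z)=\prod_{i=1}^k(1-\alpha_iz)$, and call the $\alpha_i$ the inverse roots.

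For $0<\delta<1$, let $\mathbb B(\delta)$ be the set of $\beta$ with $\max_i|\alpha_i|\le1-\delta$ and nonsingular Fisher information. The information is nonsingular, in particular, when $\phi$ and $\theta$ are coprime and have degrees $p$ and $q$. Define
$$
\kappa=4q-1+2(2p-1)_+=\begin{cases}4(p+q)-3,&p\ge1,\\ 4q-1,&p=0.\end{cases} \tag{5.1}
$$

**Theorem 2.** *Fix $p$, $q$ and an innovation law with finite variance, and let $\delta_T\in(0,1)$.*

*(a) The convergence*
$$
\sup_{\beta\in\mathbb B(\delta_T)}\ \sup_{x}\big|\Pr{}_\beta\{W^*(\beta)\le x\}-\Pr(\chi^2_k\le x)\big|\to0
$$
*holds if and only if $T\delta_T^{\kappa}\to\infty$.*

*(b) Let $(p,q)\ne(1,0)$ and $x>0$, and put $c_T(x)=\inf_{\beta\in\mathbb B(\delta_T)}\Pr_\beta\{W^*(\beta)\le x\}$. If $T\delta_T^\kappa\not\to\infty$, then $\liminf c_T(x)<\Pr(\chi^2_k\le x)$. If $T\delta_T^\kappa\to0$ and the innovation law has no atoms, then $c_T(x)\to0$.*

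The proof is in Appendix B. The critical distance is $T^{-1}$ for AR(1), $T^{-1/3}$ for MA(1), and $T^{-1/5}$ for AR(2) and ARMA(1,1). Only the AR(1) model reaches the familiar $1/T$ boundary. Since $a_n$ is arbitrary, the adjustment does not move the threshold. Neither does a Bartlett factor tending to one.

### 5.1 Example

For the MA(1) model with $T(1-|\theta_1|)^3\to M\in(0,\infty)$, Appendix B gives the explicit limit
$$
W^*(\beta)\to\Big\{N+\frac{(\varepsilon_1-\varepsilon_2)^2}{\sigma^2\sqrt{8M}}\Big\}^2, \tag{5.2}
$$
where $N$ is standard normal and independent of $(\varepsilon_1,\varepsilon_2)$. At the threshold, two innovations at the ends of the sample enter the limit, which therefore depends on their law. For $\theta_1=0.9$ and $T=70$ we have $T(1-\theta_1)^3=0.07$. The low coverages quoted in Section 1 thus come from well outside the range of validity.

## 6 A Corrected Statistic for the Whole Parameter Space

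Two things go wrong near the boundary: the periodogram leaks, and the score concentrates on a few frequencies. We remove the leakage by a projection and spread the score by moving its poles.

Let $r=\max(p,q)$, let $\beta\in\mathbb R^k$ be arbitrary, and assume only that
$$
\phi(B)Z_t=\mu_0+\theta(B)\varepsilon_t,\qquad r<t\le T, \tag{6.1}
$$
with any intercept $\mu_0$ and any $Z_1,\dots,Z_r$. Let $\hat e\in\mathbb R^T$ be the vector of least Euclidean norm for which $\phi(B)Z_t-\theta(B)\hat e_t$ is constant on $r<t\le T$. Finding it is a linear regression with $r+1$ regressors.

Choose $L_T\to\infty$, as slowly as desired, with $L_T=o(T)$. Move every inverse root of modulus greater than $1-L_T/T$ radially to that modulus, and leave the others unchanged. Call the resulting numbers $\alpha_i^\dagger$, and set
$$
\rho^\dagger(z)=\prod_{i=1}^k(1-\alpha_i^\dagger z),\qquad h_j^\dagger=\big(2\,\mathrm{Re}\{z_j^l/\rho^\dagger(z_j)\}\big)_{l=1}^k,\qquad
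W^\dagger(\beta)=2\,\mathcal W\big(\{|J_j(\hat e)|^2(h_j^\dagger-\bar h^\dagger)\}\big).
$$

Each ingredient has a precedent. Transient terms are estimated in system identification (Pintelon, Schoukens and Vandersteen, 1997), and initial values are treated as parameters by Davis and Song (2011). Subba Rao and Yang (2021) correct the boundary effect in the Whittle likelihood by prediction. The use of the product $\phi\theta$ rests on McLeod's (1984) duality. Moving the roots is analogous to using mildly integrated instruments (Kostakis, Magdalinos and Stamatogiannis, 2015).

Write $\|f\|^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|f(e^{-\mathrm i\omega})|^2d\omega$.

**Theorem 3.** *(a) Under (6.1),*
$$
\sup_{\beta\in\mathbb R^k}\ \sup_x\big|\Pr{}_\beta\{W^\dagger(\beta)\le x\}-\Pr(\chi^2_k\le x)\big|\to0,
$$
*uniformly also in the intercept and the initial values.*

*(b) Let the tested value $\beta_T$ have polynomials $\phi,\theta$, and let the data be stationary with polynomials $\tilde\phi,\tilde\theta$. Suppose that all inverse roots of $\phi$, $\theta$ and $\tilde\phi$ have modulus at most $1-L_T/T$. Put $\Delta=\tilde\theta\phi/(\tilde\phi\theta)-1$. If*
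$$
T\|\Delta\|^2\to\nu<\infty,\qquad \sup_{|z|=1}|\tilde\phi(z)/\phi(z)-1|\to0,
$$
*then $W^\dagger(\beta_T)$ converges to the noncentral $\chi^2_k$ law with noncentrality $\nu$.*

The proof is in Appendix C. Part (a) allows unit, explosive, noninvertible, repeated and common roots.

For a fixed $\beta$ with nonsingular information $\mathcal I$, and true value $\beta+T^{-1/2}\eta$, part (b) gives $\nu=\eta'\mathcal I\eta$. This is the noncentrality of the Gaussian likelihood ratio test. For invertible models, $\|\Delta\|^2$ is twice the Kullback–Leibler rate between the two Gaussian processes. So (b) says that the same efficiency persists up to distance $L_T/T$ from the circle.

## 7 Discussion

We have shown that the AEL statistic for an ARMA model is uniformly chi-square exactly when $T\delta_T^\kappa\to\infty$. The least favourable models have all their autoregressive roots at one frequency and all their moving average roots at another. The peak of the spectrum then leaks into its trough. The corrected statistic has no such restriction.

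The orders $p$ and $q$ are fixed and the model is correctly specified; Nordman and Lahiri (2006) allow misspecification for a fixed process. Within distance $L_T/T$ of the circle, and beyond it, we prove that $W^\dagger$ has the correct level but make no claim about its power. All the results are asymptotic, and we have not studied the choice of $L_T$ by simulation.

## Appendix A

By scale invariance we take $\sigma=1$ in all proofs. Positive constants are denoted by $c$ and $C$. We write $J_j=J_j(\varepsilon)$ and $S_0=\sum_ju_j|J_j|^2$, and $N$ is a standard normal vector.

We use the following fact twice. Consider linear forms $\sum_sc_sx_s$ with $\sum_sc_s^2\le C$, where the $x_s$ are independent and each is standard normal or distributed as $\varepsilon_1$. *The squares of these forms are uniformly integrable.* To see this, split each $x_s$ into a bounded centred part and a part with small variance. The bounded parts give a form with bounded fourth moment.

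Under (3.3), fix a unit vector $v$ and put $v_j=v'u_j$. For real $x$,
$$
\sum_jv_j|J_j(x)|^2=x'Kx,\qquad K_{st}=K_{s-t}=T^{-1}\sum_jv_j\cos\{(s-t)\omega_j\}.
$$
The matrix $K$ is a symmetric circulant whose nonzero eigenvalues are among the $v_j/2$. Hence
$$
K_0=0,\qquad \sum_{m=1}^TK_m^2=\frac1{2T},\qquad \|K\|_{\rm op}\le u^*/2. \tag{A.1}
$$

*Proof of Lemma 1.* We have $\psi_{n+1}=-(a_n/n)S=o_p(1)$. Taylor's formula shows that the sum in (2.1) equals $\xi'S-v|\xi|^2/2+o_p(1)$, uniformly on each ball $|\xi|\le R$. If $|S|<vR/4$, this quadratic is at most $-vR^2/4$ on the boundary of the ball. The sum is concave and vanishes at zero, so its supremum is then attained inside the ball, apart from an event of vanishing probability. Since $S=O_p(1)$, the result follows by taking $R$ large. ∎

**Lemma A.1.** *Let $\sum_ju_ju_j'=\mathbf I$ and $u^*\to0$.*

*(i) In probability, $\sum_ju_ju_j'|J_j|^{2l}\to l\,\mathbf I$ for $l=1,2$, and $\max_j|u_j||J_j|^2\to0$.*

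*(ii) If also $\sum_ju_j=0$, then $S_0\to N$ in distribution. If $\mu_4<\infty$, this holds jointly with the normal limit of $T^{-1/2}\sum_t(\varepsilon_t^2-1)$, and the two limits are independent.*

*Proof.* (i) Let $\varepsilon_t^\circ$ be $\varepsilon_t1(|\varepsilon_t|\le T^{1/2})$ minus its mean. Constants do not affect $J_j$, so with probability tending to one $J_j=J_j(\varepsilon^\circ)=:J_j^\circ$ for all $j$.

By dominated convergence, $E|\varepsilon_1^\circ|^l=o(T^{l/2-1})$ for $l\ge3$. Hence every joint cumulant of order $l\ge3$ of the $J_j^\circ$ and their conjugates is $o(1)$, uniformly in the frequencies. Also $EJ_j^\circ J_{j'}^\circ=0$ and $EJ_j^\circ\bar J_{j'}^\circ=1(j=j')\operatorname{var}\varepsilon_1^\circ$. So, uniformly in $j\ne j'$, each mixed moment of $(J_j^\circ,J_{j'}^\circ)$ tends to that of two independent standard complex normals.

Since $\sum_j|u_j|^2$ is constant, $\sum_ju_ju_j'|J_j^\circ|^{2l}$ has mean $l\,\mathbf I+o(1)$, and its entries have variance at most $Cu^{*2}+o(1)$. Finally, $E\sum_j|u_j|^4|J_j^\circ|^8\le Cu^{*2}\to0$, which bounds the maximum.

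(ii) Results of this kind are classical (de Jong, 1987); we use Lindeberg's replacement method. Consider $\varepsilon'K\varepsilon+bT^{-1/2}\sum_t(\varepsilon_t^2-1)$, where $b=0$ unless $\mu_4<\infty$. Replace the pairs $(\varepsilon_t,\varepsilon_t^2-1)$ one at a time by independent Gaussian pairs with the same covariance. When $b=0$, only the first coordinate is needed.

Since $K_0=0$, the $t$th pair $(x,y)$ enters only through a term $T^{-1/2}U$, where $U=\xi_tx+by$. Here $\xi_t$ is a linear form in the other variables, with variance 2 by (A.1). The first two conditional moments of $U$ are unchanged by the replacement. For a test function with three bounded derivatives, the error in one step is therefore at most $CT^{-1}E\{U^2\min(1,T^{-1/2}|U|)\}$, summed over the two versions of $U$. By uniform integrability this is $o(1/T)$, uniformly in $t$.

In the Gaussian case the quadratic form equals $\sum_jv_j(E_j-1)$, with independent standard exponentials $E_j$. It is independent of the sum of the pairs, and it is asymptotically standard normal by Lyapunov's theorem. The Cramér–Wold device completes the proof. ∎

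**Lemma A.2.** *Under the assumptions of Lemma A.1(i), let $Y_j=|J_j+R_j|^2$, where $\sum_j|u_j|^2|R_j|^4=o_p(1)$. Then the conclusions of Lemma A.1(i) hold with $Y_j$ in place of $|J_j|^2$. If moreover $S=\sum_ju_jY_j=O_p(1)$, then $2\mathcal W(\{u_jY_j\})=|S|^2+o_p(1)$.*

*Proof.* We have $(Y_j-|J_j|^2)^2\le8|J_j|^2|R_j|^2+2|R_j|^4$. The Cauchy–Schwarz inequality and Lemma A.1(i) give $\sum_j|u_j|^2(Y_j-|J_j|^2)^2=o_p(1)$, which implies the first claim. The second is Lemma 1 with $v=2$. ∎

Put $\Lambda_l=T^{-1}\sum_j|u_j|D_{lj}$ for $l=1,2$.

**Lemma A.3.** *If the $D_{2j}$ are finite, then $J_j(Z)/\Gamma(z_j)=J_j+R_j$, where*
$$
R_j=T^{-1/2}\sum_{m\ge0}\tau_m(z_j)(\varepsilon_{-m}-\varepsilon_{T-m}),\qquad E|R_j|^2\le 4D_{2j}/T. \tag{A.2}
$$
*For real numbers $|v_j|\le|u_j|$,*
$$
E\Big|\sum_jv_j\bar J_jR_j\Big|\le\Lambda_1+(8u^*\Lambda_2)^{1/2}. \tag{A.3}
$$

*Proof.* Formula (A.2) is the decomposition used by Phillips and Solo (1992). Since $z_j^T=1$, the coefficient of $\varepsilon_s$ in $T^{1/2}J_j(Z)/\Gamma(z_j)$ is $z_j^s-\tau_{T-s}(z_j)$ for $1\le s\le T$. For $s\le0$ it is $\tau_{-s}(z_j)-\tau_{T-s}(z_j)$. This gives (A.2).

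Write $R_j=\sum_sc_{js}\varepsilon_s$. The sum in (A.3) equals $\sum_{t=1}^T\sum_{s\le T}b_{ts}\varepsilon_t\varepsilon_s$, where $b_{ts}=T^{-1/2}\sum_jv_j\bar z_j^{\,t}c_{js}$. By orthogonality,
$$
\sum_{t,s}|b_{ts}|^2=\sum_jv_j^2E|R_j|^2\le4u^*\Lambda_2 .
$$
The terms with $s\ne t$ have a sum whose second moment is at most twice this. On the diagonal, $c_{jt}=-T^{-1/2}\tau_{T-t}(z_j)$, so $\sum_t|b_{tt}|\le\Lambda_1$. ∎

*Proof of Theorem 1.* (a) Condition (4.1) gives $\Lambda_1+\Lambda_2\to0$. By Lemma A.3, $\sum_j|u_j||R_j|^2=o_p(1)$ and $\sum_ju_jY_j=S_0+o_p(1)$. Also $\sum_j|u_j|^2|R_j|^4\le(\sum_j|u_j||R_j|^2)^2$. Lemmas A.2 and A.1(ii) now give $W^*(\beta)=|S_0|^2+o_p(1)\to\chi^2_k$.

(b) A linear transformation takes the estimating functions to $\tilde u_j(Y_j-1)$, where $\tilde u_j=(u_j',n^{-1/2})'$ and $\sum_j\tilde u_j\tilde u_j'=\mathbf I$. The $\tilde u_j$ satisfy (4.1). As in (a), the estimating functions sum to $\sum_j\tilde u_j(|J_j|^2-1)+o_p(1)$. By Parseval's identity, the last coordinate of this vector is $(2T)^{-1/2}\sum_t(\varepsilon_t^2-1)+o_p(1)$. By Lemma A.2, the sum of their outer products tends to $(2-2+1)\mathbf I$ and their maximum tends to zero. Apply Lemma 1 with $v=1$, and then Lemma A.1(ii). ∎

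*Proof of Corollary 1.* In case 1,
$$
D_{2j}\le C\sum_{l,l'}\min(l,l')|\gamma_l\gamma_{l'}|\le C,\qquad D_{1j}\le C\sum_l\min(l,T)|\gamma_l|=o(T^{1/2}).
$$
Thus $\max_j\lambda_j=o(T^{-1/2})$, which suffices because $\sum_j|u_j|\le(kn)^{1/2}$.

In case 2, fix $b\in(|d|,1/2)$ and put $y=(m+1)\omega_j$. Summation by parts gives $|\tau_m(z_j)|\le Cy^{d-1}$. For $y\le1$, split the series at $l=\lfloor1/\omega_j\rfloor$ and use $l^{d-1}\le\omega_j^{-d-b}l^{-b-1}$ in the first part. This gives $|\tau_m(z_j)|\le Cy^{-b}$. Hence $D_{2j}\le C/\omega_j$ and $D_{1j}\le C\omega_j^{-1}(T\omega_j)^b$, so $\lambda_j\le Cj^{b-1}$. This bound is square summable. Both $(|u_j|)_j$ and $(n^{-1/2})_{j\le n}$ are bounded in $\ell^2$ and tend to zero coordinatewise, so the two conditions follow. ∎

## Appendix B

Unless stated otherwise, constants in this appendix depend only on $p$ and $q$.

### B.1 The score functions

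Let $P_\alpha(z)=(1-|\alpha|^2)/|1-\alpha z|^2$ be the Poisson kernel. On the unit circle, $|1-\alpha z|$ is comparable to $1-|\alpha|$ plus the angular distance from $z$ to the direction of $\bar\alpha$. Therefore, for $a\in\{2,4\}$ and $T(1-|\alpha|)\ge1$,
$$
\sum_j|1-\alpha z_j|^{-a}\le CT(1-|\alpha|)^{1-a}. \tag{B.1}
$$

For a real polynomial $\rho(z)=\prod_{i\le k}(1-\alpha_iz)$, let $\mathcal R(\rho)$ be the space of functions $zQ(z)/\rho(z)$ with $Q$ real and of degree less than $k$. The ARMA scores are $2\,\mathrm{Re}\{z^l/\phi(z)\}$ and $-2\,\mathrm{Re}\{z^l/\theta(z)\}$. When the information is nonsingular, they form a basis of $\{2\,\mathrm{Re}f:f\in\mathcal R(\phi\theta)\}$.

Let the $u_j$ be formed from any basis of $\{2\,\mathrm{Re}f:f\in\mathcal R(\rho)\}$, and write $F_j=2\,\mathrm{Re}f(z_j)$. For real $x_j$,
$$
\Big|\sum_ju_jx_j\Big|=\sup_{0\neq f\in\mathcal R(\rho)}\frac{|\sum_j(F_j-\bar F)x_j|}{\{\sum_j(F_j-\bar F)^2\}^{1/2}}. \tag{B.2}
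$$

**Lemma B.1.** *Let $\max_i|\alpha_i|\le1-\delta$ and $T\delta\ge C_0$, where $C_0$ is a large constant. For $f\in\mathcal R(\rho)$, with $\dot f$ its derivative in $\omega$,*
$$
\sup_{|z|=1}|f|\le C\delta^{-1/2}\|f\|,\qquad \|\dot f\|\le C\delta^{-1}\|f\|,\qquad \sum_j|f(z_j)|^2\le CT\|f\|^2,
$$
$$
|\bar F|\le C\|f\|/(T\delta^{1/2}),\qquad \sum_j(F_j-\bar F)^2=T\|f\|^2\{1+O(1/(T\delta))\}.
$$
*Moreover,*
$$
|u_j|\le CT^{-1/2}\sum_iP_{\alpha_i}(z_j)^{1/2}\le C(T\delta)^{-1/2}. \tag{B.3}
$$

*Proof.* The Takenaka–Malmquist functions
$$
e_i(z)=z\,\frac{(1-|\alpha_i|^2)^{1/2}}{1-\alpha_iz}\prod_{l<i}\frac{z-\bar\alpha_l}{1-\alpha_lz},\qquad 1\le i\le k,
$$
are an orthonormal basis of the complex span of $\mathcal R(\rho)$; see Ninness and Gustafsson (1997). On the circle,
$$
|e_i|^2=P_{\alpha_i}\in[\delta/2,2/\delta],\qquad |\dot e_i|\le|e_i|\Big(1+|1-\alpha_iz|^{-1}+\sum_{l<i}P_{\alpha_l}\Big).
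$$
Each Poisson kernel has mean one. It follows that
$$
|f|\le\|f\|\sum_iP_{\alpha_i}^{1/2},\qquad \|\dot f\|\le C\|f\|/\delta,\qquad \int|\dot f|\le C\delta^{-1/2}\|f\|.
$$

The sum of a function over all $T$ Fourier frequencies differs from $T$ times its mean by at most its total variation. Apply this to $F=2\,\mathrm{Re}f$, to $F^2$ and to $|f|^2$. These are even functions with means $0$, $2\|f\|^2$ and $\|f\|^2$. The variation and the supremum of $|F|$ are $O(\delta^{-1/2}\|f\|)$, and those of the other two functions are $O(\|f\|^2/\delta)$. Dropping the frequencies $0$ and $\pi$ and halving gives the stated bounds on the sums.

Finally, $|\bar F|\le C\delta^{1/2}\|f\|\le C\|f\|P_{\alpha_1}(z_j)^{1/2}$. So (B.3) follows from (B.2), applied to the indicator of one frequency. ∎

### B.2 Proof of sufficiency

Let $\beta\in\mathbb B(\delta)$ and $T\delta\ge C_0$. Summing a geometric series gives
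$$
\sum_{m\ge0}\tau_m(z)w^m=\frac{z}{z-w}\Big\{1-\frac{\Gamma(w)}{\Gamma(z)}\Big\}=\frac{zQ(z,w)}{\theta(z)\phi(w)},\qquad
Q(z,w)=\frac{\theta(z)\phi(w)-\theta(w)\phi(z)}{z-w}. \tag{B.4}
$$
The polynomial $Q$ has bounded degree and bounded coefficients. Put $s_\delta^2=\delta^{-(2p-1)_+}$. Then $\|1/\phi\|\le s_\delta$, and the Taylor coefficients of $1/\phi$ have absolute sum at most $\delta^{-p}$. Hence
$$
D_{1j}\le C\delta^{-p}|\theta(z_j)|^{-1},\qquad D_{2j}\le Cs_\delta^2|\theta(z_j)|^{-2}.
$$

We claim that, for $(p,q)\ne(1,0)$,
$$
\Lambda_1^2\le C\delta/(T\delta^\kappa),\qquad \Lambda_2^2\le C/(T\delta^\kappa). \tag{B.5}
$$
The Cauchy–Schwarz inequality gives $\Lambda_l^2\le kT^{-2}\sum_jD_{lj}^2$. For $q\ge1$ and $a\in\{2,4\}$, (B.1) gives $\sum_j|\theta(z_j)|^{-a}\le CT\delta^{1-aq}$. Thus $\Lambda_1^2\le CT^{-1}\delta^{-2p-(2q-1)_+}$ for every $q$. The first bound follows, since $2p+(2q-1)_+\le\kappa-1$. For $q\ge1$ we also get $\Lambda_2^2\le CT^{-1}s_\delta^4\delta^{1-4q}$, which is the second bound.

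For $q=0$ and $p\ge2$ a finer estimate is needed. Fix $i$, and write $\delta_i=1-|\alpha_i|$ and $\phi(z)=(1-\alpha_iz)\phi_{(i)}(z)$. Then
$$
Q(z,w)=\alpha_i\phi_{(i)}(w)+(1-\alpha_iz)\frac{\phi_{(i)}(w)-\phi_{(i)}(z)}{z-w},\qquad \|1/\phi\|^2\le\delta_i^{-1}\delta^{2-2p}.
$$
Therefore
$$
D_{2j}\le C\delta_i^{-1}\big(1+|1-\alpha_iz_j|^2\delta^{2-2p}\big). \tag{B.6}
$$
Since $|1-\alpha_iz_j|^{-1}\le\delta^{-1}\le\delta^{2-2p}$, this gives $P_{\alpha_i}(z_j)^{1/2}D_{2j}\le C\delta^{3/2-2p}$ for every $i$. By (B.3), $\Lambda_2\le CT^{-1/2}\delta^{3/2-2p}$. This proves (B.5).

For the AR(1) model, $\tau_m(z)=z\alpha_1^{m+1}$, so $D_{1j},D_{2j}\le1/\delta_1$, where $\delta_1=1-|\alpha_1|$. If $|\alpha_1|\ge1/2$, then $h_j=\{P_{\alpha_1}(z_j)-1\}/\alpha_1$. In that case $\sum_j|h_j-\bar h|\le CT$ by (B.1), and $H\ge cT/\delta_1$ by Lemma B.1. Thus $\sum_j|u_j|\le C(T\delta_1)^{1/2}$. This bound is trivial when $|\alpha_1|<1/2$. Hence $\Lambda_1+\Lambda_2\le C(T\delta)^{-1/2}$.

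If $T\delta_T^\kappa\to\infty$, these bounds and (B.3) verify (4.1) along every sequence $\beta_T\in\mathbb B(\delta_T)$. Theorem 1 and the continuity of the chi-square law give the uniform convergence.

### B.3 Proof of necessity and of Theorem 2(b) for $(p,q)\ne(1,0)$

Here $\kappa\ge3$. Fix $M>0$ and take
$$
\delta=(M/T)^{1/\kappa},\qquad \alpha=1-\delta,\qquad \phi(z)=(1-\alpha z)^p,\qquad \theta(z)=(1+\alpha z)^q .
$$
This parameter lies in $\mathbb B(\delta_T)$ whenever $T\delta_T^\kappa\le M$ and $T>M$. Note that $T\delta\to\infty$ and $s_\delta^2\delta^{-2q}=\delta^{-(\kappa+1)/2}$.

*Step 1: expansion.* By (B.5), $\Lambda_1\to0$ and $\Lambda_2=O(1)$. Lemma A.3 gives
$$
\sum_ju_jY_j=S_0+\zeta+o_p(1),\qquad \zeta=\sum_ju_j|R_j|^2,\qquad \sum_j|u_j||R_j|^2=O_p(1).
$$
Define $c_m(z)$ by $\sum_mc_m(z)w^m=Q(z,w)/\phi(w)$. By (A.2) and (B.4),
$$
R_j=T^{-1/2}\frac{z_jA(z_j)}{\theta(z_j)},\qquad A(z)=\sum_mc_m(z)(\varepsilon_{-m}-\varepsilon_{T-m}).
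$$
The random polynomial $A$ is real and of bounded degree, and its coefficients are $O_p(s_\delta)$. By (B.3),
$$
\max_j|u_j||R_j|^2=O_p\{(T\delta)^{-1/2}T^{-1}\delta^{-(\kappa+1)/2}\}=O_p\{1/(T\delta)\}.
$$
Hence $\sum_j|u_j|^2|R_j|^4=o_p(1)$, and Lemma A.2 gives $W^*(\beta)=|S_0+\zeta|^2+o_p(1)$.

*Step 2: independence.* Let $\ell=\lceil T^{1/2}\rceil$. On the circle $|c_m|\le C(m+1)^p\alpha^m$, and $\ell\delta$ grows at least like $T^{1/6}$. So the terms of $A$ with $m\ge\ell$ have a sum smaller than every power of $T$. Up to $o_p(1)$, therefore, $\zeta$ depends only on the $\varepsilon_t$ with $t\le0$ or $t>T-\ell$. By (A.1), deleting the terms of $S_0$ that involve $t>T-\ell$ changes it by $O(\ell/T)$ in mean square. Thus $S_0$ and $\zeta$ are asymptotically independent.

*Step 3: a lower bound for $|\zeta|$.* Let $X=A(-1)/s_\delta$, a linear form in the innovations. Its variance is $2\|Q(-1,\cdot)/\phi\|^2/s_\delta^2+o(1)$, and we show that this lies in a fixed interval $[c,C]$. The upper bound is clear. If $p\ge1$, then on the arc $|w-1|\le\delta$ we have $|\phi(w)|\le(2\delta)^p$ and $|Q(-1,w)|\to2^{k-1}$, which gives the lower bound. If $p=0$, the leading coefficient of $Q(-1,\cdot)$ is $\alpha^q$, which gives it again.

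Let $P_j=P_{-\alpha}(z_j)$ if $q\ge1$, and $P_j=P_\alpha(z_j)$ if $q=0$. In either case $P_j-1=2\,\mathrm{Re}f(z_j)$ for some $f\in\mathcal R(\phi\theta)$ with $\|f\|^2\sim1/(2\delta)$. By Lemma B.1 and (B.2), $\bar P\to1$ and
$$
|\zeta|\ge c(\delta/T)^{1/2}\Big|\sum_jP_j|R_j|^2-\bar P\sum_j|R_j|^2\Big|. \tag{B.7}
$$

Suppose that $q\ge1$. At least $cT\delta$ frequencies lie in $[\pi-\delta,\pi)$. At these frequencies $P_j\ge c/\delta$ and $|\theta(z_j)|\le(2\delta)^q$, and $|A(z_j)|^2=s_\delta^2\{X^2+o_p(1)\}$ uniformly. Hence
$$
\sum_jP_j|R_j|^2\ge cs_\delta^2\delta^{-2q}\{X^2-o_p(1)\}.
$$
By (B.1), $\sum_j|R_j|^2=O_p(s_\delta^2\delta^{1-2q})$, which is of smaller order.

If $q=0$, the other sum dominates. Parseval's identity gives
$$
\sum_j|R_j|^2=\tfrac12\|A\|^2+O_p(s_\delta^2/T)\ge cs_\delta^2\{X^2-o_p(1)\}.
$$
By (A.2), (B.1) and (B.6), $E\sum_jP_j|R_j|^2\le C\delta^{2-2p}=o(s_\delta^2)$.

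In both cases (B.7) becomes
$$
|\zeta|\ge cM^{-1/2}\{X^2-o_p(1)\},
$$
where $c$ does not depend on $M$.

*Step 4: conclusion.* Every subsequence has a further subsequence along which $(S_0,\zeta,X)\to(N,\zeta_\infty,X_\infty)$ in distribution. There $W^*(\beta)\to|N+\zeta_\infty|^2$, with $N$ independent of $\zeta_\infty$ and $|\zeta_\infty|\ge cM^{-1/2}X_\infty^2$.

By uniform integrability $EX_\infty^2\ge c$, so $\Pr(\zeta_\infty\ne0)>0$. The function $\Pr(|N+b|^2\le x)$ is strictly decreasing in $|b|$. The limiting coverage is therefore strictly below $\Pr(\chi_k^2\le x)$. If $T\delta_T^\kappa\not\to\infty$, choose $M$ so that $T\delta_T^\kappa\le M$ infinitely often. This proves necessity and the first claim of (b).

Now let $T\delta_T^\kappa\to0$, so that every $M>0$ is allowed, and suppose that $\varepsilon_1$ has no atoms. Then $\Pr(|X|\le\eta)\to0$ as $\eta\to0$, uniformly over linear forms with variance in $[c,C]$. Indeed, any sequence of such forms has a subsequence on which either some coefficient stays away from zero, and we condition on the other variables, or Lindeberg's theorem applies. On $|X_\infty|>\eta$ we have $|\zeta_\infty|\ge cM^{-1/2}\eta^2$. Letting $M\to0$ and then $\eta\to0$ gives $c_T(x)\to0$. ∎

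*Proof of (5.2).* Steps 1 and 2 apply to the MA(1) model with either sign of $\theta_1$, and with $T\delta^3\to M$ for $\delta=1-|\theta_1|$. With $P_j=P_{\theta_1}(z_j)$,
$$
|R_j|^2=\frac{\theta_1^2(\varepsilon_0-\varepsilon_T)^2P_j}{T(1-\theta_1^2)},\qquad \Big|\sum_ju_jP_j\Big|=\Big\{\sum_j(P_j-\bar P)^2\Big\}^{1/2}\sim\Big(\frac T{2\delta}\Big)^{1/2}.
$$
So $\zeta=\pm\{1+o(1)\}(\varepsilon_0-\varepsilon_T)^2(8T\delta^3)^{-1/2}$, with a nonrandom sign. ∎

### B.4 Proof of necessity for the AR(1) model

Suppose that $T\delta_T\le M$ along a subsequence, and take $\phi_1=\alpha=1-M/T$. Constants may now depend on $M$. We show that the tail of $W^*(\beta)$ is much heavier than that of $\chi^2_1$.

We have $P_\alpha(z_j)\asymp T/j^2$, so $w_j=P_\alpha(z_j)/\sum_lP_\alpha(z_l)\le C/j^2$. After rescaling, the estimating functions are $\psi_j=(n^{-1}-w_j)Y_j$. By (A.2), $Y_j=|J_j+z_jR|^2$, where
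$$
R=T^{-1/2}\sum_m\alpha^{m+1}(\varepsilon_{-m}-\varepsilon_{T-m}),\qquad ER^2\le C.
$$
Lemma A.1(i) with $u_j=n^{-1/2}$, together with $E|n^{-1}\sum_j\bar J_jz_j|^2=1/n$, gives
$$
\bar Y=1+R^2+o_p(1),\qquad n^{-1}\sum_jY_j^2=O_p(1).
$$

Let $G_j=w_j^{1/2}(J_j+z_jR)$ for $j\le n$, and $G_j=0$ otherwise. Since $E|G_j|^2\le C/j^2$, the sequence $G$ is tight in $\ell^2$. Its coordinates are linear forms with coefficients $O(T^{-1/2})$. Along a further subsequence it therefore converges in distribution to a centred Gaussian element $G^\infty$, with $E|G_j^\infty|^2\le C/j^2$. Also $\psi_{n+1}=o_p(1)$.

Fix $x\ge1$ and consider the open subset of $\ell^2$
$$
\mathcal E_x=\Big\{\max_j|G_j|^2<\frac1{2x},\ \sum_j|G_j|^2<\frac14\Big\}.
$$
For $a\ge0$ and $0\le b\le1/2$ we have $\ln(1+a-b)\ge a-a^2/2-2b$. Taking $\xi=x$ in (2.1) shows that, on $\mathcal E_x$,
$$
W^*(\beta)\ge4\Big(x\bar Y-2x\sum_j|G_j|^2\Big)-o_p(1)\ge2x-o_p(1).
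$$
Hence $\liminf\Pr\{W^*(\beta)>x\}\ge\Pr(G^\infty\in\mathcal E_x)$ along the subsequence.

This last event occurs if the real and imaginary parts of each $G_j^\infty$ are at most $t_j=\min(x^{-1/2}/4,\,j^{-3/4}/5)$ in absolute value. Šidák's (1967) inequality states that, for centred jointly Gaussian variables, $\Pr(|X_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|X_i|\le t_i)$. The function $\varphi(y)=-\ln\Pr(\chi^2_1\le y^2)$ is decreasing and integrable on $(0,\infty)$, and it decays exponentially. So
$$
-\ln\Pr(G^\infty\in\mathcal E_x)\le2\sum_j\{\varphi(cjx^{-1/2})+\varphi(cj^{1/4})\}\le Cx^{1/2}.
$$
For large $x$ we have $e^{-Cx^{1/2}}>e^{-x/2}\ge\Pr(\chi^2_1>x)$, so the chi-square limit fails. This completes the proof of Theorem 2. ∎

## Appendix C

*Proof of Theorem 3.* We argue along an arbitrary sequence of parameters, and treat (a) as the case $\Delta=0$. Form the $u_j$ from the $h_j^\dagger$. Lemma B.1 applies to $\rho^\dagger$ with $\delta=L_T/T$, whatever the value of $\beta$. It gives $u^*\le CL_T^{-1/2}$.

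Let $x_t=\Delta(B)\varepsilon_t$ and $y=\varepsilon+x$. In both parts, $\phi(B)Z_t-\theta(B)y_t$ is constant for $r<t\le T$. Let $\Pi$ be the orthogonal projection onto
$$
\{e\in\mathbb R^T:\ \theta(B)e_t\text{ is constant for }r<t\le T\}.
$$
This nonrandom space has dimension $r+1$, since $e_1,\dots,e_r$ and the constant determine $e$. By the definition of $\hat e$, we have $\hat e=y-\Pi y$. In (a) this does not involve the intercept or the initial values.

In (b), $\Delta\in\mathcal R(\tilde\phi\theta)$, so $\sup_{|z|=1}|\Delta|\to0$ by Lemma B.1. Thus in both parts the covariance matrix of $y$ has bounded operator norm, and
$$
E|\Pi y|^2\le C,\qquad E|\Pi Ky|^2\le Cu^{*2},\qquad E|x|^2=T\|\Delta\|^2\le C.
$$
With $R_j=J_j(x-\Pi y)$ we get $\sum_j|R_j|^2=O_p(1)$, and so $\sum_j|u_j|^2|R_j|^4=o_p(1)$. Moreover,
$$
\hat e'K\hat e=y'Ky-2(\Pi Ky)'\Pi y+(\Pi y)'K\Pi y=\varepsilon'K\varepsilon+2\varepsilon'Kx+O_p(u^*). \tag{C.1}
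$$
When $\Delta=0$, Lemmas A.1 and A.2 give $W^\dagger=|S_0|^2+o_p(1)\to\chi^2_k$. This proves (a).

For (b), write $\Delta(z)=\sum_{m\ge1}\Delta_mz^m$, with $\Delta_m=0$ for $m\le0$. Then
$$
\varepsilon'Kx=\sum_{t=1}^T\sum_{s\le T}b_{ts}\varepsilon_t\varepsilon_s,\qquad b_{ts}=\sum_{l=1}^TK_{tl}\Delta_{l-s}.
$$
Since $\sum_{t,s}b_{ts}^2\le u^{*2}T\|\Delta\|^2\to0$, the terms with $s\ne t$ have sum $o_p(1)$. On the diagonal, $b_{tt}=\sum_{m=1}^{T-t}K_m\Delta_m$, which is $O(1/T)$ uniformly in $t$ by (A.1). The weak law of large numbers for weighted sums gives
$$
\varepsilon'Kx=\sum_tb_{tt}+o_p(1)=T\sum_{m\ge1}K_m\Delta_m-\sum_{m\ge1}\min(m,T)K_m\Delta_m+o_p(1).
$$
The first term on the right equals $\sum_jv_j\,\mathrm{Re}\,\Delta(z_j)$. By the periodicity of $K_m$, (A.1) and Lemma B.1, the second is at most
$$
\|\dot\Delta\|\Big\{\sum_{m\ge1}\min(1,T/m)^2K_m^2\Big\}^{1/2}\le C\delta^{-1}\|\Delta\|T^{-1/2}=O(1/L_T)
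$$
in absolute value.

No root is moved in (b), so $\rho^\dagger=\phi\theta$. The function $f=\Delta\tilde\phi/\phi$ belongs to $\mathcal R(\phi\theta)$, and $|f-\Delta|\le o(1)|\Delta|$ uniformly on the circle. By Lemma B.1, $\sum_j|f(z_j)-\Delta(z_j)|^2\to0$ and $T\|f\|^2\to\nu$. With $F_j=2\,\mathrm{Re}f(z_j)$, (C.1) now gives
$$
\sum_ju_j|J_j(\hat e)|^2=S_0+\sum_ju_jF_j+o_p(1).
$$
By (B.2) and Lemma B.1, $|\sum_ju_jF_j|^2=\sum_j(F_j-\bar F)^2\to\nu$. Lemmas A.1 and A.2 complete the proof. ∎
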